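\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage[compact]{titlesec}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\full}[1]{\infty_{#1}}
\newcommand{\iters}{\sum_{\mathrm{iter}}}
\newcommand{\round}{\textsc{Round}}
\DeclareMathOperator{\tr}{tr}

\title{Submodular Knapsack Rounding with an Additive Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding down a basic solution of a linear program with $d$ knapsack constraints loses at most $d$ elements. We prove a counterpart for monotone submodular objectives: in time polynomial in the input size and in $d$, one can attain $(1-e^{-1})\OPT$ minus the value of $O(d)$ elements. The order of the loss is optimal, and the underlying rounding procedure never queries the objective. The procedure yields:
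$(1)$ the ratio exactly $1-e^{-1}$ under $d$ knapsack constraints, by enumerating subsets of size $O(d)$;
$(2)$ the ratio exactly $1-e^{-1}$ for $m$ objectives simultaneously under a cardinality bound $k$, using $O(m^2\log k)$ extra elements.
\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ elements and $f:2^E\to\mathbb{R}$, and write $f_A(S)=f(A\cup S)-f(A)$ and $f_A(a)=f_A(\{a\})$. The function $f$ is \emph{monotone} and \emph{submodular} if $f_A(a)\geq f_{A'}(a)\geq 0$ whenever $A\subseteq A'\subseteq E$ and $a\in E$. We study the maximization of such a function \emph{subject to $d$ knapsack constraints} ($d$-MSK). The input consists of a value oracle for $f$, weight vectors $w(a)\in\mathbb{N}^d$ for $a\in E$, and a capacity vector $W\in\mathbb{N}^d$. A set $S$ is \emph{feasible} if $w(S)=\sum_{a\in S}w(a)\leq W$, and $\OPT$ is the largest value of a feasible set. We assume $f(\emptyset)=0$, as subtracting $f(\emptyset)$ only strengthens our guarantees, and we write $v(f)=\max_{a\in E}f(\{a\})$.

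No constant ratio above $1-e^{-1}$ is attainable with polynomially many queries, even for a cardinality constraint~\cite{NW78}. For $d=1$, Sviridenko~\cite{Sv04}, following~\cite{KMS99}, attained this ratio by enumerating three elements and extending them greedily. Kulik, Schwartz and Shachnai~\cite{KSS21} and Feldman, Nutov and Shoham~\cite{FNS20} showed that two elements suffice. Jiang et al.~\cite{JCZYC26} recently reduced the number of queries to $O(n^2)$.

For $d\geq2$, Kulik, Shachnai and Tamir~\cite{KST13} obtained the ratio $1-e^{-1}-O(\eps)$ by enumerating $\lceil d\eps^{-4}\rceil$ elements, and asked whether $1-e^{-1}$ itself can be attained in polynomial time. Enumeration can be avoided, again at a loss of $\eps$, if all weights are small relative to the capacities~\cite{CVZ10,AG12}. A similar loss appears when one set has to serve $m$ objectives, a problem studied in~\cite{KMGG08}. There, the ratio $1-e^{-1}-\eps$ is known for constant $m$~\cite{CVZ10}, and $1-e^{-1}-o(1)$ is known under a cardinality bound $k$ if $m=o(k/\log^3k)$~\cite{Ud18}.

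Enumeration is effective when the rest of the algorithm loses only a bounded number of elements. For a linear objective, a basic solution of the relaxation has at most $d$ fractional entries~\cite{FC84}. For a submodular objective and $d=1$, the greedy analysis discards a single element. In contrast, rounding a fractional solution of size $k$ independently makes each constraint fluctuate by about $\sqrt{k}$ elements, and no constant amount of enumeration pays for that.

The core of this paper is a rounding procedure whose loss is $O(d)$ elements, for every $d$ and for arbitrary weights. Let $w(x)=\sum_a x_aw(a)$ and $\PP=\{x\in[0,1]^E \mid w(x)\leq W\}$. We measure $x\in\PP$ by Wolsey's bound~\cite{Wo82,CCPV07},
\[
f^*(x)=\min_{R\subseteq E}\Big(f(R)+\sum_{a\in E}x_af_R(a)\Big).
\]
By submodularity $f^*(\mathbf{1}_O)\geq f(O)$ for every set $O$, so $\max_{x\in\PP}f^*(x)\geq\OPT$. Throughout, $C$ denotes a sufficiently large absolute constant. Polynomial time means polynomial in the size of the input, of which $d$ and $m$ are a part.

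\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(a)] There is a randomized polynomial time procedure which, given $w$, $W$ and $x\in\PP$, always returns a feasible set $S$, such that for every monotone submodular $f$,
\[
\Ex[f(S)]\geq(1-e^{-1})f^*(x)-C\cdot d\cdot v(f).
\]
\item[(b)] There is an algorithm for $d$-MSK with polynomial expected running time which always returns a feasible set of value at least $(1-e^{-1})\OPT-C\cdot d\cdot v(f)$.
\end{enumerate}
\end{thm}

The term $Cd$ cannot be replaced by $o(d)$ unless $\mathrm{NP}=\mathrm{RP}$ (see Section~\ref{sec:single}).

The idea behind the theorem is as follows. We draw elements one at a time, at rates close to $x$, and cancel the weight error of each draw by slightly changing the rates of future draws. This feedback creates positive correlations, which may hurt a submodular function. We bound the harm at any moment by $\sum_a\ell_aD_a$. Here the \emph{leverage} $\ell_a$ measures how much the feedback relies on $a$, and $D_a$ is the amount by which the marginal value of $a$ is about to drop. The sum can be of order $d\cdot v(f)$, but it cannot stay that large. A marginal value falls by at most $v(f)$ in total, and the leverages add up to $O(d)$ in expectation even if each is taken at its own worst moment.

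Our first application answers the question of~\cite{KST13}.

\begin{thm}\label{thm:exact}
There is an algorithm for $d$-MSK which always returns a feasible set of value at least $(1-e^{-1})\OPT$. It enumerates subsets of size $O(d)$, and its expected running time is $n^{O(d)}$ times a polynomial in the input size.
\end{thm}

The exponent has to grow with $d$: under Gap-ETH, any constant ratio requires time $n^{\Omega(\sqrt d)}$ even for linear objectives~\cite{DKM24}. Theorems~\ref{thm:main} and~\ref{thm:exact} are proved in Section~\ref{sec:single}.

In the second application, the feedback also cancels the fluctuations of several objectives. Let $k\geq2$ be an upper bound on $\sum_ax_a$ over $\PP$. We may assume that $k\leq n$.

\begin{thm}\label{thm:multi}
There is an algorithm with polynomial expected running time which, given $w$, $W$, monotone submodular functions $f_1,\ldots,f_m$ and targets $B_1,\ldots,B_m$, either returns a feasible set $S$ such that
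\[
f_i(S)\geq(1-e^{-1})B_i-C\cdot(m+d)\ln k\cdot v(f_i)\qquad\text{for all } i\in[m],
\]
or correctly reports that no $x\in\PP$ satisfies $f_i^*(x)\geq B_i$ for all $i\in[m]$.
\end{thm}

\begin{cor}\label{cor:multi}
Suppose that some feasible set $O$ has $f_i(O)\geq B_i$ for all $i\in[m]$. Then a set $S$ with $f_i(S)\geq\alpha(1-e^{-1})B_i$ for all $i\in[m]$ can be found in each of the following senses.
\begin{enumerate}
\item[(a)] $\alpha=1$, $S$ is a feasible set plus $O(m(m+d)\log k)$ elements, and the expected time is polynomial.
\item[(b)] For the constraint $|S|\leq k$: $\alpha=1-O(m^2\log k/k)$, $S$ is feasible, and the expected time is polynomial.
\item[(c)] $\alpha=1$, $S$ is feasible, and the expected time is $n^{O(m(m+d)\log k)}$ times a polynomial.
\end{enumerate}
\end{cor}

These two statements are proved in Section~\ref{sec:multi}. We were not able to remove the factor $\log k$. Thus, for several objectives and no extra elements, we reach the exact ratio only in quasi-polynomial time. Our constants are large, and for $d=1$ the algorithms cited above are much faster.

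Several ingredients come from earlier work. Comparing a Poisson sample with $f^*$ is due to Calinescu et al.~\cite{CCPV07}. Averaging a continuous extension over a range of scales is in the spirit of Filmus and Ward~\cite{FW14}. Random walks that preserve linear constraints are standard in discrepancy minimization~\cite{Ba10,LM15}, and the quantities $\ell_a$ are ridge leverage scores~\cite{AM15}. We find the point $x$ by the round-or-cut approach~\cite{CFLP00}, implemented with the relaxation method~\cite{Ag54}.

\section{The Rounding Procedure}\label{sec:round}

We first fix some notation. For $z\in[0,\infty]^E$, let $R(z)$ be a random set which contains each $a\in E$ independently with probability $1-e^{-z_a}$. For a set $A$, let $\full{A}$ be the vector that equals $\infty$ on $A$ and $0$ elsewhere, and let $\full{a}=\full{\{a\}}$. Given a monotone submodular $f$ with $v=v(f)>0$, define
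\[
F(z)=\Ex[f(R(z))],\qquad c_a(z)=\Ex[f_{R(z)}(a)],\qquad H_{ab}(z)=c_a(z)-c_a(z+\full{b}).
\]
For any set function $\phi$ we have $\partial_b\Ex[\phi(R(z))]=\Ex[\phi(R(z)\cup\{b\})-\phi(R(z))]$. Hence
\[
\partial_aF(z)=F(z+\full{a})-F(z)=c_a(z),\qquad \partial_bc_a(z)=-H_{ab}(z).
\]
The matrix $H(z)$ is symmetric, and all the values $c_a(z)$ and $H_{ab}(z)$ lie in $[0,v]$. In particular, $c_a$ is non-increasing. For $y\in\mathbb{R}_{\geq0}^E$ and $\beta\in\mathbb{R}^E$ it follows that
\begin{align}
\int_0^1\sum_b y_bH_{ab}(z+\tau y)\,d\tau&=c_a(z)-c_a(z+y),\label{eq:row}\\
\sum_{a,b}y_ay_b|\beta_a\beta_b|H_{ab}(z)&\leq\sum_ay_a\beta_a^2\sum_by_bH_{ab}(z),\label{eq:schur}
\end{align}
where \eqref{eq:schur} uses symmetry and $2|\beta_a\beta_b|\leq\beta_a^2+\beta_b^2$.

The procedure is given in Algorithm~\ref{alg:round}. It maintains a solution $S$, a number $\delta$ proportional to the remaining time, a \emph{buffer} $y\approx\delta x$ from which elements are drawn, and a vector $\sigma\in\mathbb{R}_{>0}^d$ of spare capacity. The \emph{planned mass} and the \emph{load} of an element $a$ are
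\[
\pi_a=y_a+9\delta x_a\qquad\text{and}\qquad\lambda(a)=\sum_{j\in[d]}\frac{w_j(a)}{\sigma_j}.
\]
Each element is either \emph{active} or \emph{retired}. Retiring $a$ is permanent, and adds $\pi_aw(a)$ to $\sigma$. A retired element can still be drawn, but then it only joins a virtual set $S^+\supseteq S$.

Let $\eta\leq1/100$ be a positive absolute constant, which will be fixed in Lemma~\ref{lem:leverage}. Until that lemma, the constants hidden by $O(\cdot)$ do not depend on $\eta$. The initial spare capacity comes from the next lemma, which is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:reserve}
There is a set $G_0\subseteq E$ with $\sum_{a\in G_0}x_a\leq32d/\eta$ such that, for $\sigma=\frac12\mathbf{1}+\sum_{a\in G_0}x_aw(a)$, every $a\notin G_0$ has $x_a>0$ and $\lambda(a)\leq\eta/4$. It can be found in time polynomial in the input size and in $1/\min\{x_a\mid x_a>0\}$.
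\end{lemma}

For use in Section~\ref{sec:multi}, we let the procedure receive \emph{auxiliary vectors} $q(a)\in[0,3]^m$ at the beginning of each iteration. They may depend arbitrarily on the past. For Theorem~\ref{thm:main} there are none, and we take $m=0$ in the following definitions. Let $u(a)=(w(a),q(a))\in\mathbb{R}^{d+m}$ if $a$ is active, and $u(a)=0$ if it is retired. The procedure also keeps, for each $j\in[d]$, a power of two $\rho_j\approx\sigma_j$. Define
\[
V=\delta\sum_ax_au(a)u(a)^{\top},\qquad
M=\mathrm{diag}\Big(\eta\rho_1^2,\ldots,\eta\rho_d^2,\tfrac{9m}{\eta},\ldots,\tfrac{9m}{\eta}\Big),\qquad A=V+M .
\]
The step size is $h=(10n)^{-6}/(m+1)$. To \emph{reset} $\rho_j$ means to set it to the largest power of two that is at most $\sigma_j$.

\begin{algorithm}[h]
\SetAlgoLined\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Weights $w$ and a point $x\in\PP$}
Set $S,S^+\leftarrow\emptyset$, $\delta\leftarrow1/10$, $y\leftarrow\delta x$ and $\sigma\leftarrow\frac12\mathbf{1}$.\;
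Retire the elements of the set $G_0$ of Lemma~\ref{lem:reserve}, and reset every $\rho_j$.\label{st:init}\;
\While{$\delta>1/k$}{
Let $p=10hy$. Draw at most one element, where $b\in E$ is drawn with probability $p_b$.\label{st:draw}\;
If $b$ was drawn, add it to $S^+$, and if it is active, add it also to $S$.\;
Let $\theta=A^{-1}\big(u(b)-\sum_ap_au(a)\big)$, where $u(b)=0$ if nothing was drawn.\;
Set $y_a\leftarrow y_a-p_a+9h\delta x_a-\delta x_a\langle u(a),\theta\rangle$ for $a\in E$, and $\sigma_j\leftarrow\sigma_j-(M\theta)_j$ for $j\in[d]$.\label{st:update}\;
Set $\delta\leftarrow(1-h)\delta$.\label{st:delta}\;
Retire every active $a$ with $|y_a-\delta x_a|>\delta x_a/4$.\label{st:tilt}\;
As long as some active $a$ has $\lambda(a)>\eta$, retire it.\label{st:load}\;
Reset every $\rho_j$ for which $\sigma_j\notin[\rho_j/2,2\rho_j]$.\label{st:reset}\;
}
Return $S$.\;
\caption{$\round(w,x)$}\label{alg:round}
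\end{algorithm}

The number of iterations is deterministic and at most $h^{-1}\ln k$, and the sum of $h\delta$ over the iterations is at most $1/10$.\footnote{Since the $\rho_j$ are powers of two, each iteration applies to $(y,\sigma)$ an affine map whose coefficients have polynomial length, provided the auxiliary vectors do. Hence all numbers have polynomial length. Later we also sample sets $R(z)$. This can be done with exponentially small error, which we ignore.}
Unless stated otherwise, a quantity associated with an iteration is evaluated just before Step~\ref{st:draw}, and $\Ex'$ denotes expectation conditioned on the history up to that point. We write $\iters$ for a sum over all iterations. Define $g_a$ by $y_a=\delta x_a(1+g_a)$, with $g_a=0$ if $x_a=0$. Finally, let
\[
K(a,b)=u(a)^{\top}A^{-1}u(b),\qquad \ell_a=\delta x_aK(a,a),\qquad\kappa=5\eta .
\]
Note that $K(a,b)^2\leq K(a,a)K(b,b)$ and $\sum_a\ell_a=\tr(VA^{-1})\leq d+m$.

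\begin{lemma}\label{lem:invariants}
At the beginning of every iteration, and at termination:
\begin{enumerate}
\item[(i)] $w(S)+\sum_{a\text{ active}}\pi_aw(a)+\sigma\leq w(x)+\frac12\mathbf{1}$;
\item[(ii)] $0<\rho_j/2\leq\sigma_j\leq2\rho_j$ for all $j\in[d]$, and $\lambda(a)\leq\eta$ for all active $a$;
\item[(iii)] $|g_a|\leq1/2$ for all $a$, and $|g_a|\leq1/4$ for all active $a$.
\end{enumerate}
In particular, the returned set is feasible. Moreover, in every iteration and for every $a\in E$,
\begin{gather}
5h\delta x_a\leq p_a\leq15h\delta x_a,\qquad\sum_b\delta x_bK(a,b)^2\leq K(a,a)\leq\kappa,\label{eq:kernel}\\
\Ex'[\theta]=0,\qquad\Ex'[\theta\theta^{\top}]\preceq15h\,A^{-1}VA^{-1},\qquad\theta^{\top}A\theta\leq4\kappa.\label{eq:theta}
\end{gather}
\end{lemma}

\begin{proof}
Initially $\pi_a=x_a$ and $g_a=0$, so (i)--(iii) hold by Lemma~\ref{lem:reserve}. Assume they hold at the beginning of an iteration. The bounds on $p_a$ follow from (iii), and they imply $\sum_ap_a\leq1$. As $A\succeq M$, an active $a$ satisfies
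\[
K(a,a)\leq u(a)^{\top}M^{-1}u(a)\leq4\lambda(a)^2/\eta+\eta\leq\kappa .
\]
As $V\preceq A$, we have $\sum_b\delta x_bK(a,b)^2=u(a)^{\top}A^{-1}VA^{-1}u(a)\leq K(a,a)$. The vector $A\theta$ has mean zero, and its covariance is at most $\sum_ap_au(a)u(a)^{\top}\preceq15hV$. The bound on $\theta^{\top}A\theta$ is the triangle inequality for the norm defined by $A^{-1}$. This proves \eqref{eq:kernel} and \eqref{eq:theta}.

Steps~\ref{st:update} and~\ref{st:delta} change $\pi_a$ by $-p_a-\delta x_a\langle u(a),\theta\rangle$. Thus the left-hand side of (i) grows by at most the first $d$ coordinates of $u(b)-\sum_ap_au(a)-V\theta-M\theta=0$. Retirements do not change it. For $j\in[d]$,
\begin{equation}\label{eq:smalljump}
(M\theta)_j^2\leq M_{jj}\cdot\theta^{\top}M\theta\leq4\eta\sigma_j^2\cdot4\kappa\leq(\sigma_j/10)^2 .
\end{equation}
So $\sigma$ stays positive, and Steps~\ref{st:load} and~\ref{st:reset} restore (ii). The new value of $g_a$ is
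\begin{equation}\label{eq:g}
\frac{(1-10h)g_a-\langle u(a),\theta\rangle}{1-h},\qquad\text{where }\ \langle u(a),\theta\rangle^2\leq4\kappa K(a,a)\leq\frac1{100}.
\end{equation}
Its absolute value is at most $|g_a|$ if $a$ is retired, and at most $1/2$ if $a$ is active. Hence Step~\ref{st:tilt} restores (iii).

At termination $w(S)\leq W+\frac12\mathbf{1}$. Since weights and capacities are integral, $S$ is feasible.
\end{proof}

Next we bound the amount of retirement. Let $U$ be the sum of the planned masses of the elements retired inside the loop, each taken at the moment of its retirement. Let $N_{\downarrow}$ be the number of resets in Step~\ref{st:reset} that decrease some $\rho_j$. Both are controlled by
\[
J_1=\iters h\sum_a\ell_aK(a,a)\qquad\text{and}\qquad J_2=\iters h\tr(VA^{-1}MA^{-1}).
\]

\begin{lemma}\label{lem:retire}
$\Ex[U]=O(\Ex[J_1+J_2])$ and $\Ex[N_{\downarrow}]\leq60\eta\,\Ex[J_2]$.
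\end{lemma}

\begin{proof}
Write $U=U_1+U_2$, where $U_1$ comes from Step~\ref{st:tilt} and $U_2$ from Step~\ref{st:load}.

Consider an iteration and an active $a$. Let $\bar g=(1-10h)g_a$ and $\zeta=\langle u(a),\theta\rangle$. By \eqref{eq:theta} and \eqref{eq:g} we have $\Ex'[\zeta]=0$, $\Ex'[\zeta^2]\leq15hK(a,a)$ and $\Ex'[\zeta^4]\leq3hK(a,a)^2$. Using $4|\bar g\zeta^3|\leq2\bar g^2\zeta^2+2\zeta^4$ and then the AM--GM inequality,
\[
\Ex'[(\bar g-\zeta)^4]\leq\bar g^4+120h\bar g^2K(a,a)+9hK(a,a)^2\leq(1+h)\bar g^4+O(hK(a,a)^2).
\]
Since $(1+h)(1-10h)^4\leq(1-h)^3$, the quantity $\delta x_ag_a^4$ grows in expectation by at most $O(h\ell_aK(a,a))$. Freeze this quantity when $a$ retires. It starts at $0$ and is non-negative. If $a$ retires in Step~\ref{st:tilt}, its frozen value is at least $\delta x_a/256=\Omega(\pi_a)$. Hence $\Ex[U_1]=O(\Ex[J_1])$.

Let $\Delta_j=-(M\theta)_j$ be the change of $\sigma_j$ in Step~\ref{st:update}. It has mean zero, and by \eqref{eq:theta},
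\begin{equation}\label{eq:qv}
\sum_{j\in[d]}\Ex'[(\Delta_j/\rho_j)^2]\leq\eta\,\Ex'[\theta^{\top}M\theta]\leq15\eta h\tr(VA^{-1}MA^{-1}).
\end{equation}
Let $\sigma^0$ be the value of $\sigma$ after Step~\ref{st:init}, and consider
\[
\Pi=\sum_{j\in[d]}\Big(\frac{\sigma_j}{\sigma_j^0}-1-\ln\frac{\sigma_j}{\sigma^0_j}\Big),
\]
which starts at $0$ and is non-negative. We have $-\ln(1+t)\leq-t+t^2$ for $|t|\leq1/2$. Thus, by \eqref{eq:smalljump}, Step~\ref{st:update} increases $\Pi$ in expectation by at most four times the left-hand side of \eqref{eq:qv}. When $a$ retires, $\sum_j\sigma_j/\sigma^0_j$ grows by at most $\pi_a\eta/4$, by Lemma~\ref{lem:reserve}. If this happens in Step~\ref{st:load}, then $\sum_j\ln\sigma_j$ grows by at least $\ln(1+\pi_a\lambda(a))\geq\pi_a\eta/2$, as $\pi_a\leq2$. Therefore
\[
0\leq60\eta\,\Ex[J_2]+\tfrac{\eta}{4}\Ex[U_1]-\tfrac{\eta}{4}\Ex[U_2],
\]
which proves the first claim.

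For the second claim, consider $\sum_j\max\{0,1-\sigma_j/\rho_j\}^2$, which also starts at $0$. The derivative of $t\mapsto\max\{0,1-t\}^2$ is $2$-Lipschitz, so Step~\ref{st:update} increases this sum in expectation by at most the left-hand side of \eqref{eq:qv}. Retirements and resets do not increase it, and a reset that decreases $\rho_j$ reduces it by at least $1/4$.
\end{proof}

We turn to the value of the solution. Fix a monotone submodular $f$ with $v=v(f)>0$, and a target $B\in[0,kv]$. Define the \emph{margin} of a set $R$ and of a vector $z$ by
\[
s(R)=f(R)+\sum_ax_af_R(a)-B,\qquad s(z)=\Ex[s(R(z))]=F(z)+\langle x,c(z)\rangle-B .
\]
We call $R$ a \emph{cut} if $s(R)<-v$. If $B\leq f^*(x)$, there are no cuts.

\begin{defn}\label{def:potential}
Given a state of the procedure and $\tau\in[0,1]$, let $z^\tau=\full{S^+}+y+\tau\delta x$ and $t_\tau=1-(9-\tau)\delta$. The \emph{potential} $\Phi$, the \emph{gain} $\gamma_a$ and the \emph{drop} $D_a$ are
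\[
\Phi=\int_0^1e^{t_\tau}\big(F(z^\tau)-B\big)d\tau,\qquad
\gamma_a=\int_0^1e^{t_\tau}c_a(z^\tau)\,d\tau,\qquad
D_a=c_a(\full{S^+})-c_a(\full{S^+}+4\delta x).
\]
\end{defn}

The purpose of the average over $\tau$ is to turn row sums of $H$, which can be large at a single point, into drops, by means of \eqref{eq:row}. For $b\in E$ define the \emph{feedback vector} $\phi^b$ by $\phi^b_a=\delta x_aK(a,b)$.

\begin{lemma}\label{lem:step}
The change of $\Phi$ in an iteration equals
\[
h\delta\int_0^1(9-\tau)e^{t_\tau}s(z^\tau)\,d\tau+\big(X-\Ex'[X]\big)+Y+Z,
\]
where $X=\gamma_b-\langle\phi^b,\gamma\rangle$ if $b$ is drawn, $X=0$ if nothing is drawn, and
\[
|Y|\leq v,\qquad\Ex'|Y|\leq30e\cdot h\sum_a\ell_aD_a,\qquad\Ex'|Z|=O(h^2n^5v).
\]
\end{lemma}

\begin{proof}
Retirements and resets do not affect $\Phi$. The pair $(z^\tau,t_\tau)$ undergoes a \emph{drift}, which does not depend on the draw, equal to
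\[
\Big((9-\tau)h\delta x-p+\sum_bp_b\phi^b,\ \ (9-\tau)h\delta\Big).
\]
In addition, if $b$ is drawn then $z^\tau$ undergoes the \emph{jump} $\full{b}-\phi^b$. By \eqref{eq:kernel} and Lemma~\ref{lem:invariants}(iii), all the points considered below are non-negative.

The first order effect of the drift on $\Phi$, at the state before the jump, is $h\delta\int_0^1(9-\tau)e^{t_\tau}s(z^\tau)d\tau-\Ex'[X]$. Let $Z$ be the actual effect of the drift, applied after the jump if there is one, minus this expression. The drift has $\ell_1$-norm $O(hn^2)$, and the first and second partial derivatives of $e^t(F(z)-B)$ are $O(nv)$ for $t\leq1$. Thus $Z=O(h^2n^5v)$ if nothing is drawn. Otherwise $Z=O(hn^3v)$, and this case has probability $O(hn)$.

Let $Y$ be the effect of the jump minus $X$, so that $Y=0$ if nothing is drawn. If $b$ is drawn, Taylor's formula around $z^\tau+\full{b}$ gives
\[
Y=\int_0^1e^{t_\tau}\left(\sum_a\phi^b_aH_{ab}(z^\tau)-\int_0^1(1-\nu)\,(\phi^b)^{\top}H(z^\tau+\full{b}-\nu\phi^b)\,\phi^b\,d\nu\right)d\tau .
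\]
We bound the inner quadratic form by \eqref{eq:schur} with $\beta_a=K(a,b)$, and integrate over $\tau$ by \eqref{eq:row}. The two endpoints of that integration lie between $\full{S^+}$ and $\full{S^+}+\full{b}+3\delta x$. Hence $|Y|\leq e\,(Y_1^b+Y_2^b)$, where
\begin{align*}
Y_1^b&=\sum_a\delta x_a|K(a,b)|\int_0^1H_{ab}(z^\tau)\,d\tau,\\
Y_2^b&=\frac12\sum_a\delta x_aK(a,b)^2\Big(c_a(\full{S^+})-c_a(\full{S^+}+\full{b}+3\delta x)\Big).
\end{align*}
By \eqref{eq:row} and \eqref{eq:kernel}, $Y_1^b\leq\kappa v$ and $Y_2^b\leq\kappa v/2$, so $|Y|\leq v$.

It remains to average over $b$. By \eqref{eq:schur} with $\beta_a=\sqrt{K(a,a)}$, and then by \eqref{eq:row},
\begin{equation}\label{eq:Y1}
\sum_b\delta x_bY_1^b\leq\sum_a\ell_a\big(c_a(z^0)-c_a(z^1)\big)\leq\sum_a\ell_aD_a .
\end{equation}
For $Y_2^b$, let $\bar H_{ab}=\int_0^1H_{ab}(\full{S^+}+(3+\tau)\delta x)\,d\tau$. Since $c_a$ is non-increasing,
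\[
c_a(\full{S^+}+\full{b}+3\delta x)\geq\int_0^1c_a\big(\full{S^+}+\full{b}+(3+\tau)\delta x\big)d\tau\geq c_a(\full{S^+}+4\delta x)-\bar H_{ab}.
\]
So the difference appearing in $Y_2^b$ is at most $D_a+\bar H_{ab}$. By \eqref{eq:row} we have $\sum_b\delta x_b\bar H_{ab}\leq D_a$. Together with \eqref{eq:kernel} and $K(a,b)^2\leq K(a,a)$, this gives
\begin{equation}\label{eq:Y2}
\sum_b\delta x_bY_2^b\leq\frac12\sum_a\delta x_a\Big(K(a,a)D_a+K(a,a)\sum_b\delta x_b\bar H_{ab}\Big)\leq\sum_a\ell_aD_a .
\end{equation}
The bound on $\Ex'|Y|$ follows from \eqref{eq:Y1}, \eqref{eq:Y2} and $p_b\leq15h\delta x_b$.
\end{proof}

We cannot check whether cuts exist, but only cuts that are likely to be encountered matter. Define a \emph{test set} $T$ for a run of the procedure as follows. With probability $1/2$ (or always, if there are no iterations), let $T=R(tx)$ for a uniform $t\in[0,1]$. Otherwise, choose an iteration with probability proportional to its $\delta$, choose a uniform $\tau\in[0,1]$, and let $T=R(z^\tau)$.

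Let $N_r$ be the number of iterations in which a retired element is drawn, and let $P_r=\iters\sum_{a\text{ retired}}p_a$. The planned mass of a retired element $a$ is non-negative, and it decreases by exactly $p_a$ in each iteration. Therefore
\begin{equation}\label{eq:ghost}
\Ex[N_r]=\Ex[P_r]\leq32d/\eta+\Ex[U].
\end{equation}

\begin{lemma}\label{lem:master}
There is a random variable $\Gamma\geq0$ with $\Ex[\Gamma]\leq6nv\Pr[T\text{ is a cut}]$ such that, in every run,
\[
f(S)\geq(1-e^{-1})B-O(v)-vN_r-\Gamma+e^{-1}\iters\big(X-\Ex'[X]-|Y|-|Z|\big).
\]
\end{lemma}

\begin{proof}
Initially $t_\tau=(1+\tau)/10$ and $z^\tau=t_\tau x$. The derivative of $e^t(F(tx)-B)$ is $e^ts(tx)$, so the initial potential is
\[
-B+\int_0^1\int_0^{(1+\tau)/10}e^ts(tx)\,dt\,d\tau .
\]
Every set has margin at least $-B$. Hence $s(z)\geq-v-B\chi(z)$, where $\chi(z)=\Pr[R(z)\text{ is a cut}]$. Let
\[
\Gamma=eB\int_0^1\chi(tx)\,dt+9eB\iters h\delta\int_0^1\chi(z^\tau)\,d\tau .
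\]
Since $\iters h\delta\leq1/10$, we have $\Ex[\Gamma]\leq2eB\Pr[T\text{ is a cut}]$, and $B\leq nv$. By Lemma~\ref{lem:step}, the final potential is at least
\[
-B-3v-\Gamma+\iters\big(X-\Ex'[X]-|Y|-|Z|\big).
\]
At termination $\delta\leq1/k$. Thus $F(z^\tau)\leq f(S^+)+\frac52v$ and $(e-e^{t_\tau})B\leq9e\delta B\leq9ev$, and the final potential is at most $e(f(S^+)-B)+O(v)$. The lemma follows, as $f(S^+)\leq f(S)+vN_r$.
\end{proof}

\section{A Tight Approximation for $d$ Knapsacks}\label{sec:single}

In this section the procedure runs without auxiliary vectors. Let $\ell_a^*$ be the largest value of $\ell_a$ over all iterations. We know that $\sum_a\ell_a\leq d$ in each iteration. The next lemma says that little is lost when the maximum is taken inside the sum.

\begin{lemma}\label{lem:leverage}
If $\eta$ is a sufficiently small absolute constant, then $\Ex[\sum_a\ell_a^*]\leq2d$ and $\Ex[U]=O(d)$.
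\end{lemma}

\begin{proof}
We follow the values $\ell_a=\delta x_au(a)^{\top}A^{-1}u(a)$ through every single change of $\delta$, retirement and reset inside the loop. Their sum is $L=\tr(VA^{-1})=d-\tr(MA^{-1})\in[0,d]$. Let $I$ be the initial value of $L$ plus the total of all increases of the individual values $\ell_a$. Then $\sum_a\ell_a^*\leq I$, and the total of all decreases is at most $I$ as well. There are three kinds of changes.

\paragraph{Case 1: $\delta$ decreases.} We have $\ell_a=x_au(a)^{\top}(V/\delta+M/\delta)^{-1}u(a)$, and $V/\delta$ does not change. So no $\ell_a$ increases. Let $\mu_1,\ldots,\mu_d$ be the eigenvalues of $M^{-1/2}VM^{-1/2}$. Then $L=\sum_i\mu_i/(1+\mu_i)$, and each $\mu_i$ is multiplied by $1-h$. Thus $L$ decreases by at least
\[
h\sum_i\frac{\mu_i}{(1+\mu_i)^2}=h\tr(VA^{-1}MA^{-1}).
\]
It follows that $J_2\leq I$.

\paragraph{Case 2: an element $a$ retires.} The matrix $A$ decreases in the semidefinite order. Hence $\ell_b$ does not decrease for $b\neq a$, while $L$ does not increase. So the total increase is at most the value of $\ell_a$ before the retirement. The matrix $M$ has not changed since the beginning of the iteration, and therefore this value is at most $\delta x_au(a)^{\top}M^{-1}u(a)\leq\kappa\pi_a$.

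\paragraph{Case 3: $\rho_j$ is reset.} If $\rho_j$ increases, then no $\ell_a$ does. Otherwise $A$ is replaced by $A'=A-\omega\omega^{\top}\succ V$ for some vector $\omega$. Then no $\ell_a$ decreases, and the total increase is
\[
\tr\big(V(A'^{-1}-A^{-1})\big)\leq\tr\big(A'(A'^{-1}-A^{-1})\big)=\omega^{\top}A^{-1}\omega\leq1 .
\]

Altogether, $I\leq d+\kappa U+N_{\downarrow}$. To bound $J_1$, fix $a$ with $\ell_a^*>0$. In every iteration,
\[
\ell_aK(a,a)\leq\min\Big\{\kappa^2\delta x_a,\ \frac{(\ell_a^*)^2}{\delta x_a}\Big\}.
\]
We use the first bound when $\delta x_a\leq\ell^*_a/\kappa$, and the second otherwise. Each gives a geometric series with ratio $1-h$ whose largest term is at most $\kappa\ell_a^*$. Hence $J_1\leq2\kappa\sum_a\ell_a^*\leq I$.

Lemma~\ref{lem:retire} now gives $\Ex[U]=O(\Ex[I])$ and $\Ex[I]\leq d+O(\eta)\Ex[I]$. As $I$ is bounded, $\Ex[I]\leq2d$ for a sufficiently small $\eta$.
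\end{proof}

From now on $\eta$ is fixed to such a constant.

\begin{lemma}\label{lem:value}
$\Ex[f(S)]\geq(1-e^{-1})B-O(dv)-6nv\Pr[T\text{ is a cut}]$.
\end{lemma}

\begin{proof}
We take expectations in Lemma~\ref{lem:master}. The terms $X-\Ex'[X]$ have mean zero, and the terms $|Z|$ contribute $O(hn^5v\ln k)=O(v)$. By \eqref{eq:ghost} and Lemma~\ref{lem:leverage}, $\Ex[N_r]=O(d)$. In view of Lemma~\ref{lem:step}, it remains to show that
\begin{equation}\label{eq:telescope}
\Ex\Big[\iters h\sum_a\ell_aD_a\Big]=O(dv).
\end{equation}

Let $\Psi_a=\int_0^4c_a(\full{S^+}+\tau\delta x)\,d\tau\in[0,4v]$, and let $\Delta\Psi_a$ be its change in an iteration. Drawing $b$ decreases the integrand by $H_{ab}$, and Step~\ref{st:delta} shifts its argument by $-\tau h\delta x$. The first and second partial derivatives of $c_a$ are at most $v$ in absolute value. Since $p_b\geq5h\delta x_b$ and $\tau\leq4$,
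\[
\Ex'[\Delta\Psi_a]=\int_0^4\sum_b(\tau h\delta x_b-p_b)H_{ab}(\full{S^+}+\tau\delta x)\,d\tau+O(h^2n^2v)\leq-hD_a+O(h^2n^2v).
\]
Let $\hat\ell_a\leq1$ be the largest value of $\ell_a$ in the iterations so far, including the current one. It is known before the draw, and it is non-decreasing. Summation by parts gives $-\iters\hat\ell_a\Delta\Psi_a\leq4v\ell_a^*$ in every run. Therefore the left-hand side of \eqref{eq:telescope} is at most
\[
4v\,\Ex\Big[\sum_a\ell_a^*\Big]+O(hn^3v\ln k)=O(dv).\qedhere
\]
\end{proof}

The next lemma finds a suitable point $x$. We state it for $m\geq1$ objectives $f_i$ with targets $B_i$, and we define margins and cuts separately for each objective. A \emph{grid point} is a point of $\PP$ whose entries are multiples of $1/(4n^2)$.

\begin{lemma}\label{lem:cut}
Suppose that, given any grid point $x$, a polynomial time experiment yields with probability at least $1/(4nm)$ either an acceptable solution or a cut for one of the objectives, where acceptability can be checked in polynomial time. Then, in polynomial expected time, one can either find an acceptable solution or correctly report that no $x^*\in\PP$ satisfies $f_i^*(x^*)\geq B_i$ for all $i$.
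\end{lemma}

\begin{proof}
Start with $x=0$ and repeat the experiment, stopping when an acceptable solution is found. Whenever a cut $R$ is found for an objective $f_i$, define $\psi\in[0,1]^E$ by $\psi_a=(f_i)_R(a)/v(f_i)$. Replace $x$ by the Euclidean projection of $x+\psi/n$ onto $\PP$, with each entry rounded down to a multiple of $1/(4n^2)$. The projection is a convex quadratic program, which is solvable in polynomial time~\cite{KTK80}.

Suppose that $x^*$ exists. The definition of a cut gives $\langle\psi,x^*-x\rangle>1$, so adding $\psi/n$ decreases $\|x-x^*\|_2^2$ by at least $2/n-1/n$. The projection does not increase this quantity, and the rounding increases it by at most $1/(2n)$. It is initially at most $n$, so at most $2n^2$ cuts can be found. If more are found, we report that $x^*$ does not exist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use $k=n$, and we may assume that $v=v(f)>0$.

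For (a), set to zero all entries of $x$ that are below $1/n$. This decreases $f^*(x)$ by at most $v$. Then run Algorithm~\ref{alg:round}, which does not use $f$. Its output is feasible by Lemma~\ref{lem:invariants}. For the modified $x$ and $B=f^*(x)\leq nv$ there are no cuts, and Lemma~\ref{lem:value} gives the claim.

For (b), fix $B\in\{0,v,2v,\ldots,nv\}$ and a grid point $x$. The experiment runs Algorithm~\ref{alg:round} and samples a test set. Suppose that $\Pr[T\text{ is a cut}]\leq1/n$. Then $\Ex[f(S)]\geq(1-e^{-1})B-O(dv)$ by Lemma~\ref{lem:value}. As $0\leq f(S)\leq nv$, we have $f(S)\geq\Ex[f(S)]-v$ with probability at least $1/n$. So Lemma~\ref{lem:cut} applies, where the acceptable solutions are the feasible sets of value at least $(1-e^{-1})B-C'dv$, for a suitable constant $C'$. We run it for every $B$ and return the best set found. One of the targets lies in $[\OPT-v,\OPT]$, and for this target a set is found.
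\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $r=\lceil eCd\rceil$. For every feasible $G\subseteq E$ with $|G|\leq r$, apply Theorem~\ref{thm:main}(b) to the function $f_G$, the capacity $W-w(G)$ and the ground set
\[
E_G=\{a\in E\setminus G\mid f_G(a)\leq f(G)/r\}.
\]
Add $G$ to the output, and return the best of the resulting sets.

Let $O$ be an optimal solution. If $|O|\leq r$, then $O$ itself is enumerated. Otherwise, order $O$ so that each element has the largest marginal value, among the remaining ones, with respect to its predecessors. Let $G$ consist of the first $r$ elements. Then $O\setminus G\subseteq E_G$, so the set obtained for $G$ has value at least
\[
f(G)+(1-e^{-1})\big(f(O)-f(G)\big)-\frac{Cd}{r}f(G)\geq(1-e^{-1})f(O).\qedhere
\]
\end{proof}

We conclude the section by showing that the loss in Theorem~\ref{thm:main}(b) has the right order. For a sufficiently large constant $\Delta$, it is NP-hard to find an independent set of at least half the maximum size in graphs of maximum degree $\Delta$~\cite{AFWZ95}. This is an instance of $d$-MSK with $f(S)=|S|$ and one constraint for each edge. Here $v(f)=1$, $d\leq\Delta n/2$ and $\OPT\geq n/(\Delta+1)$. A loss of $o(d)\cdot v(f)$ would therefore give the ratio $1-e^{-1}-o(1)>1/2$.

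\section{Several Objectives}\label{sec:multi}

Theorem~\ref{thm:main}(a) serves any number of objectives in expectation. To serve them with a single set, we must also control the terms $X-\Ex'[X]$ in Lemma~\ref{lem:master}, whose sum may be of order $\sqrt k\cdot v$. We do so by supplying the current gains as auxiliary vectors. As these change over time, Lemma~\ref{lem:leverage} is no longer available, and this is the source of the logarithmic factor.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $v_i=v(f_i)$ and $\Lambda=(m+d)\ln k$. Since $f_i^*\leq kv_i$ on $\PP$, we can report infeasibility if $B_i>kv_i$ for some $i$. Objectives with $B_i\leq0$ can be ignored. So assume that $0<B_i\leq kv_i$ for all $i$. We add a subscript $i$ to the quantities of Section~\ref{sec:round} that are defined for $f_i$ and $B_i$.

Given a grid point $x$, the experiment runs Algorithm~\ref{alg:round} with auxiliary vectors satisfying
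\begin{equation}\label{eq:estimate}
\big|q_i(a)-\gamma_{i,a}/v_i\big|\leq n^{-2}\qquad\text{for all }i\in[m],\ a\in E,
\end{equation}
and then samples a test set. By Definition~\ref{def:potential}, $\gamma_{i,a}/v_i$ is the mean of a random variable in $[0,e]$ which we can sample. By Hoeffding's inequality, polynomially many samples ensure that \eqref{eq:estimate} holds in all iterations, except with probability $1/(4nm)$. We analyze the ideal experiment in which any estimate violating \eqref{eq:estimate} is replaced by the exact value. It coincides with the real one except with this probability.

By Lemma~\ref{lem:cut}, it suffices to prove the following for the ideal experiment: if the probability that $T$ is a cut for some objective is at most $1/(nm)$, then with probability at least $1/2$,
\begin{equation}\label{eq:goal}
f_i(S)\geq(1-e^{-1})B_i-O(\Lambda)v_i\qquad\text{for all }i\in[m].
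\end{equation}

Suppose that an active element $b$ is drawn. The vector $\phi^b$ is supported on active elements, $\|\phi^b\|_1\leq n$, and
\[
u(b)-\sum_a\phi^b_au(a)=u(b)-VA^{-1}u(b)=MA^{-1}u(b).
\]
By \eqref{eq:estimate}, $X_i/v_i$ differs from $(MA^{-1}u(b))_{d+i}$ by at most $2/n$. If a retired $b$ is drawn, then $u(b)=0$ and $0\leq X_i\leq ev_i$. Let $N$ be the total number of draws, and note that $\iters\sum_ap_a\leq3n/2$. Summing over the iterations, we obtain
\begin{equation}\label{eq:noise}
\frac1{v_i}\iters\big(X_i-\Ex'[X_i]\big)\geq Q_i-\frac{2N}{n}-3-eP_r,\qquad\text{where }\ Q_i=\iters(M\theta)_{d+i}.
\end{equation}

In every iteration $\sum_a\ell_a\leq d+m$ and $\tr(VA^{-1}MA^{-1})\leq d+m$. Hence $J_1,J_2\leq\Lambda$. Lemma~\ref{lem:retire} and \eqref{eq:ghost} give $\Ex[N_r+P_r]=O(\Lambda)$. Each $Q_i$ is a sum of martingale differences, so by \eqref{eq:theta},
\[
\Ex\Big[\sum_iQ_i^2\Big]\leq\frac{9m}{\eta}\,\Ex\Big[\iters\theta^{\top}M\theta\Big]\leq\frac{135m}{\eta}\Ex[J_2]=O(\Lambda^2).
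\]
Also, by the choice of $h$ and the assumption on $T$,
\[
\Ex\Big[\frac Nn+\sum_i\frac1{v_i}\Big(\Gamma_i+\iters|Z_i|\Big)\Big]=O(1).
\]
By Markov's inequality, with probability at least $3/4$ none of the three non-negative random variables just bounded exceeds $12$ times its expectation.

Finally, by Lemma~\ref{lem:step}, $|Y_i|/v_i\in[0,1]$ and $\Ex'|Y_i|/v_i\leq30e\,h(d+m)$. Since $e^t\leq1+2t$ on $[0,1]$,
\[
\Ex\Big[\exp\Big(\iters|Y_i|/v_i\Big)\Big]\leq\exp(60e\Lambda).
\]
Thus, with probability at least $3/4$, we have $\iters|Y_i|/v_i\leq60e\Lambda+\ln(4m)=O(\Lambda)$ for all $i$.

Both events hold with probability at least $1/2$. In that case, Lemma~\ref{lem:master} and \eqref{eq:noise} give \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Let $r=\lceil eC(m+d)\ln k\rceil$. Suppose that we have a set $G$ such that every available element $a$ satisfies
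\begin{equation}\label{eq:small}
(f_i)_G(a)\leq f_i(G)/r\qquad\text{for all }i\in[m].
\end{equation}
Suppose also that, for some $\alpha\in[0,1]$, the point $\alpha\mathbf{1}_{O\setminus G}$ uses only available elements and fits in the capacity at our disposal. Wolsey's bound for $(f_i)_G$ at this point is at least $\alpha(f_i)_G(O)\geq\alpha(B_i-f_i(G))$. With these targets, Theorem~\ref{thm:multi} returns a set $S'$ such that
\[
f_i(G\cup S')\geq f_i(G)+(1-e^{-1})\alpha\big(B_i-f_i(G)\big)-e^{-1}f_i(G)\geq\alpha(1-e^{-1})B_i .
\]

For (a), let $G_i$ consist of $r$ elements of $E$ (or all of $E$, if $n<r$), each chosen in turn to maximize the marginal value under $f_i$. Let $G=\bigcup_iG_i$. Then $|G|\leq mr$, and \eqref{eq:small} holds for all $a\in E$. We use the full capacity and $\alpha=1$.

For (b), we may assume that $mr<k$. We use the same $G$, the cardinality bound $k-mr$, and $\alpha=1-mr/k$.

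For (c), we enumerate all feasible sets $G$ of size at most $mr$. For each of them we use the capacity $W-w(G)$, $\alpha=1$, and the elements outside $G$ that satisfy \eqref{eq:small}. One of the enumerated sets is the one obtained as in (a) with $O$ in place of $E$. For this set, all elements of $O\setminus G$ are available.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:reserve}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
Put all elements with $x_a=0$ in $G_0$, and run the following local search on the other elements. Throughout, $\sigma=\frac12\mathbf{1}+\sum_{a\in G_0}x_aw(a)$, and we write $\eta_0=\eta/4$. As long as possible, either add to $G_0$ an element $a\notin G_0$ with $\lambda(a)>\eta_0$, or remove from $G_0$ an element $a$ with $x_a>0$ and $\lambda(a)<\eta_0/8$.

To bound the number of moves, consider
\[
\sum_{j\in[d]}\ln\sigma_j-\frac{\eta_0}{3}\sum_{a\in G_0}x_a .
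\]
Adding $a$ increases the first sum by at least $\ln(1+x_a\lambda(a))\geq x_a\eta_0/2$. Removing $a$ decreases it by $-\sum_j\ln(1-x_aw_j(a)/\sigma_j)\leq2x_a\lambda(a)\leq x_a\eta_0/4$. So each move increases the displayed expression by at least $x_a\eta_0/12$. The expression ranges over an interval whose length is polynomial in the input size, and the bound on the running time follows.

At termination, every $a\notin G_0$ has $\lambda(a)\leq\eta_0$. Moreover,
\[
\frac{\eta_0}{8}\sum_{a\in G_0}x_a\leq\sum_{a\in G_0}x_a\lambda(a)=\sum_{j\in[d]}\frac{\sigma_j-1/2}{\sigma_j}\leq d .
\]
Hence $\sum_{a\in G_0}x_a\leq32d/\eta$.
\end{proof}

\end{document}
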